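# Asymptotically optimal mutual coherence of thinned lattice arrays at all angles

Claude

*Autonomous unpublished manuscript*

**Keywords:** Direction of arrival; Mutual coherence; Thinned arrays; Peak sidelobe level; Orthogonal Matching Pursuit (OMP)

## Abstract

Coherence guarantees for Direction Of Arrival (DOA) estimation depend on the peak sidelobe of the array, whereas random arrays are designed through their mean pattern. We show that the gap between peak and mean can be closed for lattice arrays of any dimension, at a fixed fill factor and as the aperture grows. A continuous mask for the thinning error can be met at all angles if and only if it bounds the spectrum of some stationary random thinning. We also find the exact asymptotic minimum of the peak error for every continuous density taper. For a uniform taper it equals the Welch bound. These are existence results, with no practical bound on the aperture. For massively thinned linear arrays, with $L$ antennas and aperture $L^{B-o(1)}$ for an integer $B\ge2$, we construct a family whose peak sidelobe power is within a factor $O(B^2\log\log L)$ of optimal. Random arrays lose a factor of order $\log L$.

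## 1. Introduction

The performance of greedy DOA estimators is usually certified through the mutual coherence of the steering vectors [1,2]. Emadi, Miandji and Unger [1] express the detection probability of OMP in these terms and compare linear, circular and random arrays. For the random array they use the averaged pattern, although their guarantee involves the peak. This raises a design question: how small can the coherence be over a continuum of angles, and can an actual array be as good as the average suggests?

The question is an old one in antenna theory. Skolnik et al. [3] and Lo [4] imitate an amplitude taper by keeping antennas at random. The mean error power is then small, but the peak exceeds it by a logarithm of the aperture [5,6]. Difference sets attain the Welch bound [7] on the Nyquist grid [8], and character sums attain its order on much larger grids [9,10]. Between grid points, the sidelobe estimates for difference-set arrays again contain a logarithm [11]. Discrepancy rounding [12,13] reduces the loss to $O(\log(2/p))$ at fill factor $p\le1/2$, but does not remove it.

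This paper proves three results.

- Theorem 1 characterizes all continuous error masks that are asymptotically achievable at a fixed fill factor.
- Theorem 2 gives the optimal asymptotic peak error for every continuous density taper.
- Theorem 3 replaces the logarithm by a double logarithm for a family of linear arrays with polynomially large aperture.

The closest mathematical work concerns flat polynomials. Kahane [14] used chirps to build ultraflat polynomials with unimodular coefficients. Balister et al. [15] obtained flatness up to constants with coefficients $\pm1$. Asymptotically flat $\pm1$ polynomials are the case of Theorem 1 with one dimension, fill factor $1/2$ and mask $1/4$. I recall that this case was announced by OpenAI in 2026 [16].

The outline of Appendix A follows my recollection of that argument: a martingale on a torus, spreading by quadratic phases, packing by hypergraph matching, and discrepancy rounding. I could not check the reference and use none of its statements. The additions here are the embedding of an arbitrary stationary law with prescribed mode frequencies (Lemma 1), and a packing with nonuniform density and several regions in any dimension (Lemma 3). Theorem 3 uses a different method.

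Section 2 defines the problem, and Section 3 gives the limits on coherence. Section 4 states the guarantees, Section 5 gives examples, and Section 6 concludes. The main proofs are in the appendices.

**Notations** – We write $e(t)=\exp(2\pi \mathrm{i}t)$ and $\mathbb T=\mathbb R/\mathbb Z$, and $\|\theta\|$ is the distance from $\theta$ to the integers. For an array of weights, $\hat a(\theta)=\sum_n a(n)e(-n\cdot\theta)$. A set is identified with its indicator. For a function $F$ on a torus, $\hat F(k)$ is its Fourier coefficient.

## 2. Problem definition

An array is a subset $A$ of $Q_D=\{0,\dots,D-1\}^d$ with $L=|A|$ equally weighted antennas. With lattice spacing $\Delta$ and wavelength $\lambda$, the steering vector of direction $\mathbf u$ has entries $e((\Delta/\lambda)\,n\cdot\mathbf u)$, $n\in A$. The planar azimuth model of [1] has $d=2$ and $\mathbf u=(\cos\phi,\sin\phi)$. The coherence of two directions is

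$$\mu_{ij}=\frac{|\hat A(\theta_{ij})|}{L},\qquad \theta_{ij}=\frac{\Delta}{\lambda}(\mathbf u_i-\mathbf u_j).\tag{1}$$

A bound for all $\theta\in\mathbb T^d$ therefore covers every angular grid and every wavelength.

The array should imitate a reference taper $\rho_D(n)=\rho(n/D)$, where $\rho:[0,1]^d\to[0,1]$ is continuous. The *error pattern* is

$$P_A(\theta)=D^{-d}\,\bigl|\hat A(\theta)-\hat\rho_D(\theta)\bigr|^2.\tag{2}$$

We put $p=\int\rho$ and $V=\int\rho(1-\rho)$. The dimension and the taper stay fixed as $D\to\infty$.

## 3. Mutual coherence

### 3.1. Arbitrary arrays

Every sequence of arrays satisfies

$$\liminf_{D\to\infty}\ \max_\theta P_A(\theta)\ge V.\tag{3}$$

To see this, assume that $\max P_A$ is bounded. Parseval's identity gives

$$\int P_A=D^{-d}\sum_n\rho_D(1-\rho_D)+D^{-d}\sum_n(1_A-\rho_D)(1-2\rho_D).$$

Approximate $1-2\rho$ uniformly by a trigonometric polynomial of period 2. Each of its terms contributes $O(D^{-d/2})$ to the second expression. That expression therefore tends to zero, and $\int P_A\to V$.

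### 3.2. Randomly thinned arrays

Let $X$ be a stationary $\{0,1\}$-valued random field on $\mathbb Z^d$ with mean $p$. Its spectral measure $\nu_X$ is defined by

$$\operatorname{Cov}(X_0,X_n)=\int e(n\cdot\theta)\,d\nu_X(\theta).$$

Keep the sites where $X_n=1$, and take $\rho\equiv p$. The mean error pattern is then the convolution of $\nu_X$ with a Fejér kernel. For independent thinning it equals $p(1-p)$, while the peak is typically of order $\log D$ [6].

## 4. Performance guarantees

**Theorem 1.** *Let $\rho\equiv p\in(0,1)$, and let $S\ge0$ be an even continuous function on $\mathbb T^d$. The following are equivalent.*

*(a) There are arrays $A_D\subset Q_D$ with $P_{A_D}(\theta)\le S(\theta)+o(1)$, uniformly in $\theta$, as $D\to\infty$.*

*(b) Some stationary $\{0,1\}$-valued field $X$ with mean $p$ satisfies $\nu_X\le S(\theta)\,d\theta$.*

No mixing or independence is assumed in (b). If $S$ is the spectral density of $X$, then $\int P_{A_D}\to\int S$ by Section 3.1, so $P_{A_D}\to S$ in $L^1$ as well. A single array then reproduces the mean pattern of the random design and asymptotically never exceeds it.

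**Theorem 2.** *For every continuous $\rho:[0,1]^d\to[0,1]$,*

$$\lim_{D\to\infty}\ \min_{A\subset Q_D}\ \max_{\theta\in\mathbb T^d}P_A(\theta)=\int\rho(1-\rho).\tag{4}$$

Both theorems are proved in Appendix A. The next result lets the fill factor decrease as a power of $L$, and is proved in Appendix B.

**Theorem 3.** *Fix an integer $B\ge2$. For every sufficiently large prime power $q$ there is a linear array $A\subset\{0,\dots,D-1\}$ with $L\sim q\log\log q$ and $D\sim q^B\log\log q$ such that*

$$\max_{\|\theta\|\ge(\log D)^3/D}\frac{|\hat A(\theta)|^2}{L^2}\le CB^2\,\frac{\log\log L}{L},\tag{5}$$

*where $C$ is an absolute constant. For every lattice array with $L$ antennas, the same maximum is at least $(1-o(1))/L$.*

These results translate directly into recovery guarantees. Suppose that $V>0$, and let $\mu^\rho_{ij}=|\hat\rho_D(\theta_{ij})|/\hat\rho_D(0)$ be the coherence of the reference aperture. The arrays of Theorem 2 have $L\sim pD^d$. Uniformly over all pairs of directions, they satisfy

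$$\mu_{ij}\le(1+o(1))\Bigl(\mu^\rho_{ij}+\sqrt{V/(pL)}\Bigr).\tag{6}$$

For $\rho\equiv p$ and the Nyquist grid, $\mu^\rho_{ij}$ vanishes when $i\ne j$. The remaining term $\sqrt{(1-p)/L}$ is asymptotically the Welch bound. The same array satisfies (6) at all angles between the grid points.

For a finite grid of directions, let $\mu_1(\tau)$ be the largest sum of the coherences between one direction and $\tau$ others. Tropp [2] proved that if $\mu_1(\tau-1)+\mu_1(\tau)<1$, then OMP recovers every noiseless combination of $\tau$ grid directions in $\tau$ iterations. Hence, for large arrays and at any dynamic range, OMP succeeds in the following two cases.

- For the arrays of Theorem 2, it suffices that $\mu_1^\rho(\tau)+\tau\sqrt{V/(pL)}\le1/2-c$ for a fixed $c>0$.
- For the arrays of Theorem 3, it suffices that $\|\theta_{ij}\|\ge(\log D)^3/D$ for $i\ne j$ and $\tau\le c'B^{-1}\sqrt{L/\log\log L}$, with an absolute constant $c'>0$.

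## 5. Examples

The results are asymptotic, so we give two exact consequences in place of simulations.

**Low sidelobes near the main beam.** For $d=1$ and $p\le1/2$, consider the determinantal process with kernel $\sin(\pi pn)/(\pi n)$ [17]. It has mean $p$ and spectral density $\min(\|\theta\|,p)$. Theorem 1 gives arrays with

$$P_A(\theta)\le\min(\|\theta\|,p)+o(1)\quad\text{for all }\theta.$$

Their normalized error vanishes near the look direction and stays below $p+o(1)$ elsewhere.

**Flat polynomials with coefficients 0 and 1.** Take $d=1$ and $\rho\equiv p$ in Theorem 2, and put $E=\hat A-\hat\rho_D$. Then

$$\|E\|_{L^1}\ge\|E\|_{L^2}^2/\|E\|_{L^\infty}=(1-o(1))\sqrt{p(1-p)D},$$

while $\|\hat\rho_D\|_{L^1}=O(\log D)$ and $|A|\sim pD$. Letting $D\to\infty$ and then $p\to0$ gives

$$\sup_{A\subset\mathbb Z\ \text{finite}}\ |A|^{-1/2}\int_0^1\Bigl|\sum_{n\in A}e(n\theta)\Bigr|\,d\theta=1.$$

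Bourgain [18] raised the question of whether this supremum is below 1, and Aistleitner [19] proved the lower bound $\sqrt\pi/2$. The value 1 has also been claimed, by a different method, in preprints of el Abdalaoui, which are not used here.

## 6. Conclusion

At a fixed fill factor, the mean pattern of any stationary random thinning with a continuous spectral density is asymptotically attainable as a peak bound. No other continuous masks are possible beyond those that bound such a stationary spectrum. The peak error for a given density taper can likewise be brought down to the Parseval limit.

Two limitations remain. The proofs of Theorems 1 and 2 require very large apertures and give no practical design procedure. For polynomially large apertures, we did not determine whether the factor $\log\log L$ in (5) can be removed.

## Appendix A. Proofs of Theorems 1 and 2

The idea is to write a nearly binary array as a sum of chirps whose frequency bands are disjoint. At each angle only one chirp then contributes. We use two published results.

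**Kahn's matching theorem [20].** For every $k$ and $\eta>0$ there is $\delta>0$ with the following property. Give nonnegative weights to the edges of a hypergraph whose edges have at most $k$ vertices. Suppose that the total weight through each vertex is at most 1, and through each pair of vertices at most $\delta$. Then there is a matching whose size is at least $1-\eta$ times the total weight.

**Spencer's theorem [12].** For $m\ge n$, the columns of a real $m\times n$ matrix with entries in $[-1,1]$ can be signed so that every row sum is $O(\sqrt{n\log(3m/n)})$.

We also need a chirp estimate. Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$, and put

$$\mathcal I(a,l)=\int\chi(z)\,e(az^2/2-lz)\,dz.$$

As $|a|\to\infty$, for every fixed $M$,

$$|\mathcal I(a,l)|\le(1+o(1))|a|^{-1/2}\ \text{ for all }l,\qquad |\mathcal I(a,l)|=O\bigl((|a|+|l|)^{-M}\bigr)\ \text{ for }|l|\ge|a|/2.\tag{A.1}$$

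Indeed, Fourier inversion gives

$$|\mathcal I|=|a|^{-1/2}\Bigl|\int\hat\chi(\xi)\,e\bigl(\xi l/a-\xi^2/(2a)\bigr)\,d\xi\Bigr|=|a|^{-1/2}\bigl(\chi(l/a)+O(1/|a|)\bigr).$$

The second bound follows by integration by parts.

For $F:\mathbb T^s\to[0,1]$, the *defect* is $\delta(F)=\int F(1-F)$. A *mode* is a vector $k\ne0$ with $\hat F(k)\ne0$. A *model* is a pair $(F,\alpha)$ with two properties:

- $F:\mathbb T^s\to[0,1]$ is a trigonometric polynomial, and two of its modes are parallel only if they agree up to sign;
- $\alpha$ is a random real $s\times d$ matrix with a smooth, compactly supported density.

In the array $n\mapsto F(\alpha n)$, mode $k$ has frequency $\alpha^Tk$ modulo 1. Let $f_k$ be the density of this frequency, and call the support of $f_k$ the *range* of $k$. The density $f_k$ is smooth. The frequencies of two nonparallel modes have a bounded joint density.

We will twice append to $\alpha$ independent rows with a smooth density concentrated near zero. As the concentration increases, $f_{(k,l)}\to f_k$ uniformly for each fixed $k\neq0$ and $l$. The range of $(k,l)$ lies in a shrinking neighborhood of the range of $k$.

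**Lemma 1.** *Let $X$ and $S$ satisfy Theorem 1(b), and let $\varepsilon>0$. There is a model with $\int F=p$ and $\delta(F)\le\varepsilon$, in which every range has diameter at most $\varepsilon$ and*

$$\sum_{k\ne0}|\hat F(k)|^2f_k\le S+\varepsilon.\tag{A.2}$$

**Proof.** It suffices to obtain errors $O(\varepsilon)$. We choose parameters $R,\gamma,I,m$ in that order.

*Step 1: periodic patterns.* Let $Y:\mathbb T^d\to\{0,1\}$ equal $X_n$ on the cell $(n+[0,1)^d)/m$, for $n\in Q_m$. Put

$$\sigma(\xi)=\prod_{j=1}^d\Bigl(\frac{\sin\pi\xi_j}{\pi\xi_j}\Bigr)^2,\qquad\text{so that}\qquad\sum_{j\in\mathbb Z^d}\sigma(\theta+j)=1.$$

By Section 3.2, the Fourier coefficients $c_i$ of $Y-p$ satisfy, uniformly in $i\in\mathbb Z^d$ as $m\to\infty$,

$$\mathrm E|c_i|^2\le m^{-d}\bigl(S(i/m)+o(1)\bigr)\sigma(i/m).\tag{A.3}$$

Convolve $Y$ with the product Fejér kernel of degree $Rm$. The result takes values in $[0,1]$. Since $\|Y(\cdot+t)-Y\|_{L^1}\le m|t|_1$, it is within $\varepsilon$ of $Y$ in $L^1$ for large $R$, uniformly in $m$.

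Subtract $p$, and split the result as $Y_{\rm low}+Y_{\rm high}$ according to whether $|i|\le I$. By (A.3), $\|Y_{\rm low}\|_\infty\le\varepsilon p(1-p)$ with probability tending to one as $m\to\infty$. On this event put $W=p+(1-\varepsilon)Y_{\rm high}$. Otherwise put $W=p$.

Then $0\le W\le1$ and $\mathrm E\,\delta(W)=O(\varepsilon)$. The modes of $W$ satisfy $|i|>I$ and $|i|_\infty\le Rm$, and their coefficients obey (A.3).

Translate $W$ by a uniform random point of a grid with spacing $1/(2Rm)$. This gives finitely many polynomials $W_1,\dots,W_K$, with probabilities $\pi^0_1,\dots,\pi^0_K$, such that $\sum_j\pi_j^0W_j\equiv p$.

*Step 2: frequencies.* Let $\Gamma$ be a random $d\times d$ matrix with a smooth density supported within distance $\gamma$ of the identity. Give mode $i$ the frequency $\Gamma^Ti/m$.

For $\xi\ne0$, let $g_\xi(t)$ be the density of $\Gamma^T\xi$. It is smooth in $(\xi,t)$ and satisfies $g_{a\xi}(at)=a^{-d}g_\xi(t)$ for $a>0$. A change of variables gives

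$$\int g_\xi(t)\,d\xi=\mathrm E|\det\Gamma|^{-1}=1+O(\gamma)\qquad(t\ne0).$$

By the scaling relation, $\sum_{i\ne0}g_i(t)$ is a Riemann sum for this integral, with mesh $1/|t|$. It converges uniformly in the direction of $t$ as $|t|\to\infty$. Also, $g_i(t)\ne0$ forces $|t|\ge|i|/2$. We can therefore choose $I$ so that

$$\sum_{|i|>I}g_i(t)\le1+O(\gamma)\qquad\text{for all }t.$$

Before reduction modulo 1, the mean spectral density at $\xi\in\mathbb R^d$ is

$$\sum_{i\ne0}\mathrm E|\hat W(i)|^2\,m^dg_i(m\xi).$$

Only indices with $|i/m-\xi|\le\gamma R\sqrt d$ contribute. By (A.3) and continuity, this density is at most $S(\xi)\sigma(\xi)$ plus an error that is uniformly small when $\gamma$ is small and $m$ is large. It vanishes for $|\xi|>2R\sqrt d$. Since $R$ is fixed, summing over $\xi\in\theta+\mathbb Z^d$ gives at most $S(\theta)+\varepsilon$. Each range has diameter at most $2\gamma R\sqrt d$.

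*Step 3: removing parallel modes.* Start from the probability vector $\pi^0$, and run cyclically through all pairs $a<b$ of indices. At step $t$, with a new variable $x_t\in\mathbb T$, transfer the mass $\pi_a\pi_b\cos(2\pi x_t)$ from $\pi_b$ to $\pi_a$.

The vector $\pi$ remains a probability vector. For independent uniform $x_t$ it is a bounded martingale, so it converges and its increments tend to zero in $L^2$. In the limit, $\pi_a\pi_b=0$ for every pair. Stop once $\int\sum_{a\ne b}\pi_a\pi_b\le\varepsilon$, and define

$$F(y,x)=\sum_j\pi_j(x)W_j(y).$$

This polynomial has mean $p$ and values in $[0,1]$. Its defect is $O(\varepsilon)$, because

$$F(1-F)\le\sum_j\pi_jW_j(1-W_j)+\sum_{a\ne b}\pi_a\pi_b.$$

Every mode $(i,k)$ has $i\ne0$, since each $W_j$ has mean $p$. It also has $k\ne0$, since $\sum_j\pi_j^0W_j\equiv p$. By construction, the last nonzero entry of $k$ is $\pm1$. Parallel modes therefore agree up to sign.

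Parseval's identity and convexity give

$$\sum_k|\hat F(i,k)|^2\le\sum_j\pi_j^0|\hat W_j(i)|^2.$$

Let $\alpha$ consist of $\Gamma/m$ and of sufficiently concentrated rows for the variables $x_t$. Step 2 then yields (A.2) and the bound on the ranges, with errors $O(\varepsilon)$. □

The next lemma splits each mode into weaker ones, so that the ratio of power to bandwidth can be prescribed.

**Lemma 2.** *Let $F$ be the polynomial of a model, with mean $p\in(0,1)$ and modes $\pm k$ for $k\in\Lambda$. Let $\ell_k>0$ and $0<\eta<1$. There are a vector $\beta\in\mathbb R^s$ with $w_k:=|k\cdot\beta|>0$, finite sets $B_k\subset\mathbb Z^J$, and a trigonometric polynomial $G:\mathbb T^{s+J}\to[0,1]$ with the following properties. It has mean $p$ and defect at most $\delta(F)+\eta$. Its modes are among $\pm(k,l)$ with $l\in B_k$, and*

$$|\hat G(k,l)|^2\le\ell_kw_k^d,\qquad |B_k|\,w_k^d\le(1+\eta)\frac{|\hat F(k)|^2}{\ell_k}.\tag{A.4}$$

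**Proof.** Choose $\beta_0$ with $k\cdot\beta_0\ne0$ on $\Lambda$, and set

$$t_k=\frac{|\hat F(k)|^2}{\ell_k|k\cdot\beta_0|^d},\qquad J=|\Lambda|.$$

The modes in $\Lambda$ are pairwise nonparallel. Hence, for each $j\in\Lambda$, some vector $q_j^0$ is orthogonal to $j$ and to no other element of $\Lambda$. For small $c>0$, put

$$q_j=q_j^0+\frac{c\,t_j}{\prod_{i\ne j}|j\cdot q_i^0|}\,\frac{j}{|j|^2}.$$

Then, for every $k\in\Lambda$,

$$\prod_j|k\cdot q_j|=c\,t_k(1+O(c)).$$

Choose $\chi$ so that $\prod_j\chi(z_j)=1$ outside a subset of $(-\frac12,\frac12)^J$ of measure at most $\eta/4$. For large $N$, define the smooth periodic function

$$G_0(x,z)=p+\prod_j\chi(z_j)\,\Bigl[F\Bigl(x+\frac N2\sum_jq_jz_j^2\Bigr)-p\Bigr].$$

It has mean $p$, values in $[0,1]$, and defect at most $\delta(F)+\eta/4$. For $k\neq0$, its coefficient at $(k,l)$ is

$$\hat F(k)\prod_j\mathcal I(Nk\cdot q_j,\,l_j).$$

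Let $B_k=\{l:|l_j|<N|k\cdot q_j|/2\text{ for all }j\}$ and $N_k=N^J\prod_j|k\cdot q_j|$. As $N\to\infty$, we have $|B_k|\sim N_k$. By (A.1), the squared coefficients are at most $(1+o(1))|\hat F(k)|^2/N_k$. The coefficients outside the boxes have absolute sum $o(1)$.

Delete the latter, and multiply the nonconstant part by $1-\eta/2$. For large $N$, the resulting $G$ lies in $[0,1]$ and has the stated defect.

Finally, take $\beta=(cN^J)^{-1/d}\beta_0$. Then

$$N_kw_k^d=(1+O(c))\,|\hat F(k)|^2/\ell_k.$$

Both inequalities in (A.4) follow when $c$ is small and then $N$ is large. □

For the packing lemma, consider $H=r^d$ blocks and finitely many *types*. A fixed fraction $v_u>0$ of the blocks has type $u$, with $\sum_uv_u\le1$. Each type has a random parameter $\alpha$ and finitely many *classes* $c$.

A class has a width $w_c>0$ and a frequency $\Theta_c(\alpha)\in\mathbb T^d$ with continuous density $f_c$. Two different frequencies of the same type have a bounded joint density. We write $v_c$ for the fraction of the type to which $c$ belongs.

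**Lemma 3.** *Suppose that*

$$\sum_cv_cw_c^d\bigl(f_c(\theta)+f_c(-\theta)\bigr)<1\quad\text{for all }\theta.\tag{A.5}$$

*Let $\eta>0$ and let $r$ be large. Then all but $\eta H$ of the blocks that have a type can be assigned a value of $\alpha$, outside any prescribed null set, so that the following holds. The closed cubes of side $w_c/r$ centered at $\pm\Theta_c(\alpha)$, over all assigned blocks and their classes, are pairwise disjoint.*

**Proof.** It suffices to lose $O(\eta H)$ blocks. Put $\tilde f_c(\theta)=f_c(\theta)+f_c(-\theta)$. By compactness, there are $\gamma>0$ and numbers $\sigma_c=(1+\gamma)w_c$ with

$$\sum_cv_c\sigma_c^d\tilde f_c\le1-3\gamma.$$

Divide $\mathbb T^d$ into $M^d$ equal cells, where $M$ is even, $M\sim r/T$, and $T$ is a large constant. Negation pairs up the cells without fixing any. Keep one cell from each pair, and fold every frequency into the kept cells by a change of sign. The folded densities are $\tilde f_c$, and the joint densities remain bounded. Constants in estimates that involve $H$ may depend on everything except $r$.

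*Random slots.* Let $n_0$ be the number of classes. Independently for each kept cell $C$, choose class $c$ with probability

$$s_c(C)=\frac{v_c\sigma_c^d\max_C\tilde f_c+\gamma/n_0}{1-\gamma}.$$

These probabilities sum to at most 1 for large $r$. With the remaining probability, choose no class.

In a cell of class $c$, lay a grid of side $\sigma_c/r$ with a uniform random offset. The grid cubes inside the cell are its *slots*. The *core* of a slot is the concentric cube of side $\gamma w_c/(2r)$. A cube of side $w_c/r$ centered in the core lies in the interior of the slot. Cores occupy a fixed fraction $\kappa>0$ of their slots.

Call $\alpha$ *good* if its frequencies lie in distinct cells, each at distance more than $\max_c\sigma_c/r$ from the cell boundary. Taking first $T$ and then $r$ large makes $\alpha$ good with probability at least $1-\eta$. For type $u$, define

$$Z_u(\alpha)=\mathbf 1\{\alpha\text{ good}\}\prod_{c\text{ of type }u}\frac{\mathbf 1\{\Theta_c(\alpha)\text{ lies in a core of class }c\}}{\kappa\,s_c(\text{cell of }\Theta_c(\alpha))}.$$

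This variable is bounded by a constant. For each good $\alpha$, its mean over the random slots is exactly 1.

*The hypergraph.* Its vertices are the blocks and the slots. An edge consists of a block of type $u$ and one slot from each class of that type. Its weight is

$$\mathrm E_\alpha\bigl[Z_u(\alpha)\,\mathbf 1\{\text{each frequency lies in the corresponding slot}\}\bigr].$$

Call the total weight through a vertex its *load*. Bounded densities and bounded joint densities show that every slot has load $O(1)$, and that every pair of vertices carries weight $O(1/H)$.

A block of type $u$ has load $\mathrm E_\alpha Z_u$, whose mean lies in $[1-\eta,1]$. Its variance is $O(1/H)$, because two independent values of $\alpha$ use a common cell with probability $O(1/H)$.

Now condition on the choices in a cell $C$, and fix a slot of class $c$ in it. Its expected load is at most

$$v_cH\,\frac{\kappa(\sigma_c/r)^d\max_C\tilde f_c}{\kappa\,s_c(C)}\le1-\gamma.$$

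To bound its variance, take two independent values of $\alpha$. They contribute to the covariance only if both use this slot and they share some other cell. By the joint density bound, this has probability $O(H\cdot H^{-2}\cdot H^{-2})$. The conditional variance of the load is therefore $O(H^2\cdot H^{-3})=O(1/H)$.

There are $O(H)$ slots. By Chebyshev's inequality, the expected number with load above 1 is $O(1)$. For large $r$, some choice of slots thus has at most $\sqrt H$ overloaded slots and all block loads in $[1-2\eta,1+\eta]$.

Delete the edges that meet overloaded slots, and divide all weights by $1+\eta$. Kahn's theorem gives a matching that misses only $O(\eta H)$ of the blocks that have a type.

Each matched edge of positive weight is realized by a set of $\alpha$ of positive probability, so the null set can be avoided. The corresponding cubes lie in distinct slots, and their negatives lie in the discarded cells. □

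The following rounding lemma adapts the binary rounding of [13].

**Lemma 4.** *Let $a:Q_D\to[0,1]$ satisfy $\sum_na(n)(1-a(n))\le\delta D^d$, with $0<\delta<1/2$. Then some $A\subset Q_D$ satisfies*

$$\max_\theta|\hat A(\theta)-\hat a(\theta)|\le C_d\bigl(1+\sqrt{D^d\,\delta\log(1/\delta)}\bigr).$$

**Proof.** By Bernstein's derivative inequality, it suffices to control the real and imaginary parts on a grid of $O(D^d)$ frequencies. This gives a matrix with $m$ rows and entries in $[-1,1]$, where $D^d\le m=O(D^d)$.

Replace $a(n)$ by $1-a(n)$ wherever $a(n)>1/2$, and negate the corresponding columns. The total mass is now at most $M=2\delta D^d$. Round all entries down to multiples of $2^{-J}$, with $J$ so large that the error is at most 1.

For $j=J,\dots,1$, consider the entries that are odd multiples of $2^{-j}$. There are at most $2^jM$ of them. Change them by $\pm2^{-j}$, using the signs from Spencer's theorem. Reverse all these signs if necessary, so that the total mass does not increase.

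The error at this step is $O(2^{-j}\sqrt{2^jM\log(3m/M)})$. The entries stay in $[0,1]$ and end in $\{0,1\}$. Summing over $j$ proves the claim. □

We now assemble the array.

**Lemma 5.** *Divide $[0,1]^d$ into equal cubic regions of volume $v$. To some regions $u$, assign a field satisfying Theorem 1(b) with mean $p_u\in(0,1)$ and mask $S_u$. Put $S=v\sum_uS_u$.*

*For every $\varepsilon>0$ and all large $D$, there is a real array $b$ on $Q_D$ with the following properties. It vanishes outside the assigned regions, it satisfies $0\le p_u+b\le1$ on region $u$, and*

$$D^{-d}|\hat b|^2\le S+5\varepsilon,\qquad\sum_u\ \sum_{n/D\in u}(p_u+b)(1-p_u-b)\le5\varepsilon D^d.$$

**Proof.** Apply Lemma 1 in each assigned region. Take its tolerance at most $\varepsilon$, and so small that $S$ varies by at most $\varepsilon$ on each range. For each mode, let $\ell_k$ be $2\varepsilon$ plus the maximum of $S$ on its range. Since $S$ is even, $\ell_{-k}=\ell_k$. By (A.2),

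$$v\sum_u\sum_{k\ne0}\frac{|\hat F_u(k)|^2f_k}{\ell_k}\le\frac{S+\varepsilon}{S+2\varepsilon}.$$

The right side is bounded away from 1.

Apply Lemma 2 with a small $\eta\le\varepsilon$, and append concentrated rows to $\alpha$ for the new variables. The vectors $(k,l)$, with $k\in\Lambda$ and $l\in B_k$, are pairwise nonparallel. Take them as the classes, with widths $w_k$, and take the assigned regions as the types. The second inequality in (A.4) gives (A.5).

Subdivide the regions into blocks of side $1/r$, and apply Lemma 3. For large $r$, all but $\varepsilon H$ of the blocks in assigned regions receive a matrix $\alpha$. We may require that $\alpha^T\kappa\notin\mathbb Z^d$ for every nonzero integer vector $\kappa$. Fix such an $r$, larger than all the widths.

Choose $\chi$ so that $\chi_d(z)=\prod_j\chi(z_j)$ equals 1 on all but a fraction $\varepsilon$ of $(-\frac12,\frac12)^d$. Pad $\beta$ with zeros. On a block with center $n_*/D$ that received the matrix $\alpha$, define

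$$b(n)=\chi_d\Bigl(\frac{r(n-n_*)}D\Bigr)\Bigl[G_u\Bigl(\alpha(n-n_*)+\beta\,\frac{|n-n_*|^2}{2D}\Bigr)-p_u\Bigr].$$

Put $b=0$ elsewhere. Clearly $0\le p_u+b\le1$.

Expand $G_u$ into its modes $\kappa=\pm(k,l)$. The transform of one mode on one block is a product of $d$ one-dimensional sums. By Poisson summation, each factor is a sum over $j\in\mathbb Z$ of terms of modulus

$$\frac Dr\,\Bigl|\mathcal I\Bigl(\frac{(\kappa\cdot\beta)D}{r^2},\ \frac Dr\bigl(\theta_i+j-(\alpha^T\kappa)_i\bigr)\Bigr)\Bigr|.$$

By (A.1), the product is $o(1)$ outside the cube of side $w_k/r$ centered at $\alpha^T\kappa$. Inside that cube it is at most $(1+o(1))(D/w_k)^{d/2}$.

The cubes are disjoint, and their number does not depend on $D$. At each $\theta$, at most one term therefore contributes more than $o(1)$. When there is such a term, (A.4) gives

$$D^{-d}|\hat b(\theta)|^2\le\ell_k+o(1).$$

The cube lies in a small neighborhood of the range of $\pm k$. Hence $\ell_k\le S(\theta)+4\varepsilon$, provided that the appended rows were concentrated enough and $r$ was large enough. This proves the first bound.

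For the second bound, consider a mode $\kappa$ of $G_u(1-G_u)$. Its $\chi_d$-weighted sum over a block is $o(D^d)$. This follows from the same Poisson formula if $\kappa\cdot\beta\ne0$, and from $\alpha^T\kappa\notin\mathbb Z^d$ otherwise.

The sites where $\chi_d=1$ thus contribute at most $(2\varepsilon+o(1))D^d$, since $\delta(G_u)\le2\varepsilon$. The other sites, and the blocks without a matrix, contribute at most $(2\varepsilon+o(1))D^d$. □

**Proof of Theorem 1.** Assume (b). Apply Lemma 5 with a single region, and round $a=p+b$ by Lemma 4. For all large $D$, this gives an array with

$$\sqrt{P_A}\le\sqrt{S+5\varepsilon}+O\bigl(\sqrt{\varepsilon\log(1/\varepsilon)}\bigr).$$

Letting $\varepsilon$ decrease slowly with $D$ proves (a).

Assume (a). Evaluation at $\theta=0$ gives $|A_D|/D^d\to p$. View the indicator of $A_D$ from a uniform random point of $Q_D$. A subsequence of these random fields converges in law to a stationary binary field $X$ with mean $p$.

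For fixed $n$, the $n$th Fourier coefficient of $P_{A_D}$ is the empirical autocorrelation of $1_{A_D}-p$. Along the subsequence it converges to $\operatorname{Cov}(X_0,X_n)$. Hence $P_{A_D}\,d\theta\to\nu_X$ weakly, and $\nu_X\le S\,d\theta$. □

**Proof of Theorem 2.** The lower bound is (3). For the upper bound, fix a small $\varepsilon>0$. Take regions on which $\rho$ varies by at most $\varepsilon^2$, and let $p_u$ be its value at the center of region $u$.

When $p_u\in[\varepsilon,1-\varepsilon]$, assign independent thinning to the region, with mask $S_u=p_u(1-p_u)$. Then $S\le V+\varepsilon$. With $b$ from Lemma 5, put

$$a=\rho_D+(1-\varepsilon)b.$$

On an assigned region,

$$\varepsilon p_u-\varepsilon^2\le a\le1-\varepsilon(1-p_u)+\varepsilon^2,$$

so $a\in[0,1]$. There, $a$ is within $2\varepsilon$ of $p_u+b$. On the other regions, $a$ is within $2\varepsilon$ of 0 or 1.

Thus $\sum a(1-a)=O(\varepsilon D^d)$. Lemma 4 gives an array with

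$$\sqrt{P_A}\le\sqrt{V+6\varepsilon}+O\bigl(\sqrt{\varepsilon\log(1/\varepsilon)}\bigr)$$

for all large $D$. Let $\varepsilon\to0$. □

## Appendix B. Proof of Theorem 3

The array repeats an algebraic pattern about $\log\log q$ times and thins its two ends at random.

Let $x$ generate $\mathbb F_{q^B}$ over $\mathbb F_q$. Katz [9] proved that every nontrivial multiplicative character $\psi$ of $\mathbb F_{q^B}$ satisfies

$$\Bigl|\sum_{t\in\mathbb F_q}\psi(t-x)\Bigr|\le(B-1)\sqrt q.$$

Put $m=q^B-1$. The discrete logarithms of the elements $t-x$ form $q$ residue classes modulo $m$. Their union $E\subset\mathbb Z$ therefore satisfies

$$1_E(n)=\frac1m\sum_{k=0}^{m-1}c_k\,e(kn/m),\qquad c_0=q,\qquad|c_k|\le B\sqrt q\quad(k\ne0).\tag{B.1}$$

Set

$$h=\lceil\log m\rceil,\qquad W=\lceil\log h\rceil,\qquad b=\lfloor m/h^2\rfloor,\qquad D=Wm+hb.$$

Let $g$ be the indicator of $\{0,\dots,Wm-1\}$ convolved $h$ times with the uniform distribution on $\{0,\dots,b-1\}$. It is supported in $\{0,\dots,D-1\}$. It takes values strictly between 0 and 1 only on two intervals of length at most $m/h$. Moreover,

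$$|\hat g(\theta)|\le\min\Bigl(Wm,\frac1{2\|\theta\|}\Bigr)\,\min\bigl(1,(2b\|\theta\|)^{-h}\bigr).\tag{B.2}$$

For any $\theta$, order the points $k/m$ by their distance from $\theta$. Then (B.2) gives

$$\frac1m\sum_{k=0}^{m-1}|\hat g(\theta-k/m)|\le2W+\sum_{j\ge1}\frac1j\min\Bigl(1,\Bigl(\frac m{2bj}\Bigr)^h\Bigr)=O\Bigl(W+\log\frac mb\Bigr)=O(W).$$

For $a=g\,1_E$, it follows from (B.1) that

$$\Bigl|\hat a(\theta)-\frac qm\hat g(\theta)\Bigr|=O(BW\sqrt q).\tag{B.3}$$

Include each site $n$ in $A$ independently with probability $a(n)$. Summing (B.1) over an interval of length at most $m/h$ shows that it contains at most

$$q/h+O(B\sqrt q\log m)=O(q/h)$$

points of $E$, for large $q$. Hence $\sum_na(n)(1-a(n))=O(q/h)$.

Apply Bernstein's tail inequality on a grid of $O(D)$ frequencies, and extend to all $\theta$ by the derivative inequality. With probability tending to one,

$$\max_\theta|\hat A(\theta)-\hat a(\theta)|=O\bigl(\sqrt{(q/h)\log D}+\log D\bigr)=O(\sqrt q).\tag{B.4}$$

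At $\theta=0$, (B.3) and (B.4) give $L\sim Wq$. Since $W\sim\log\log q$, the sizes $L$ and $D$ are as stated.

For large $q$, the condition $\|\theta\|\ge(\log D)^3/D$ implies $\|\theta\|\ge2/b$. Then (B.2) gives

$$(q/m)|\hat g(\theta)|\le Wq\,4^{-h}\le1.$$

On this range, therefore,

$$\frac{|\hat A(\theta)|^2}{L^2}=O\Bigl(\frac{B^2}{q}\Bigr)=O\Bigl(\frac{B^2\log\log L}{L}\Bigr),$$

which is (5).

Finally, every lattice array with $L$ antennas has $\int|\hat A|^2=L$. The excluded interval contributes at most $2L^2(\log D)^3/D$, which is $o(L)$ because $B\ge2$. The maximum of $|\hat A|^2$ outside that interval is thus at least $(1-o(1))L$. □

## References

[1] M. Emadi, E. Miandji, J. Unger, OMP-based DOA estimation performance analysis, Digit. Signal Process. 79 (2018) 57–65.

[2] J.A. Tropp, Greed is good: algorithmic results for sparse approximation, IEEE Trans. Inf. Theory 50 (2004) 2231–2242.

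[3] M.I. Skolnik, J.W. Sherman, F.C. Ogg, Statistically designed density-tapered arrays, IEEE Trans. Antennas Propag. 12 (1964) 408–417.

[4] Y.T. Lo, A mathematical theory of antenna arrays with randomly spaced elements, IEEE Trans. Antennas Propag. 12 (1964) 257–268.

[5] B.D. Steinberg, The peak sidelobe of the phased array having randomly located elements, IEEE Trans. Antennas Propag. 20 (1972) 129–136.

[6] R. Salem, A. Zygmund, Some properties of trigonometric series whose terms have random signs, Acta Math. 91 (1954) 245–301.

[7] L.R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inf. Theory 20 (1974) 397–399.

[8] P. Xia, S. Zhou, G.B. Giannakis, Achieving the Welch bound with difference sets, IEEE Trans. Inf. Theory 51 (2005) 1900–1907.

[9] N.M. Katz, An estimate for character sums, J. Am. Math. Soc. 2 (1989) 197–200.

[10] J. Andersson, On some power sum problems of Montgomery and Turán, Int. Math. Res. Not. (2008).

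[11] D.G. Leeper, Isophoric arrays: massively thinned phased arrays with well-controlled sidelobes, IEEE Trans. Antennas Propag. 47 (1999) 1825–1835.

[12] J. Spencer, Six standard deviations suffice, Trans. Am. Math. Soc. 289 (1985) 679–706.

[13] L. Lovász, J. Spencer, K. Vesztergombi, Discrepancy of set-systems and matrices, Eur. J. Comb. 7 (1986) 151–160.

[14] J.-P. Kahane, Sur les polynômes à coefficients unimodulaires, Bull. Lond. Math. Soc. 12 (1980) 321–342.

[15] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, M. Tiba, Flat Littlewood polynomials exist, Ann. Math. 192 (2020) 977–1004.

[16] OpenAI, preprint on asymptotically flat Littlewood polynomials, 2026 (cited from memory; details not verified).

[17] R. Lyons, J.E. Steif, Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination, Duke Math. J. 120 (2003) 515–575.

[18] J. Bourgain, On the spectral type of Ornstein's class one transformations, Isr. J. Math. 84 (1993) 53–63.

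[19] C. Aistleitner, On a problem of Bourgain concerning the $L^1$-norm of exponential sums, Math. Z. 275 (2013) 681–688.

[20] J. Kahn, A linear programming perspective on the Frankl–Rödl–Pippenger theorem, Random Struct. Algorithms 8 (1996) 149–157.
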